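\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,titlesec}
\usepackage[margin=1in]{geometry}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}
\titleformat{\subsubsection}{\normalfont\bfseries}{\thesubsubsection.}{.5em}{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Xb}{\overline X}
\newcommand{\Fb}{\overline F}
\newcommand{\Dh}{\widehat\Delta}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rf}{R^{\mathrm{fix}}_c}

\begin{document}

\title{\textbf{\Large Minimum Risk Point Estimation of the Gini Index\\ under Infinite Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} We study estimation of the Gini index under squared error loss plus a cost $c$ per observation, as $c\downarrow0$, when incomes have finite mean and infinite variance. For every such distribution we find the order of the local minimax risk over all sequential procedures. Under a tail condition that covers all regularly varying tails of index $\alpha\in(1,2]$, the stopping rule of De and Chattopadhyay attains this order without modification and without knowledge of the tail. The condition is necessary and sufficient for any procedure to attain, locally uniformly, the order of the truncated version of the classical minimum risk. In the domains of attraction of index $\alpha\in(1,2]$ we obtain the exact asymptotic risk of the rule, and for $\alpha=2$ its constant is locally minimax. For Pareto tails the rule beats the sample Gini index at the best fixed sample size, by a power of $c$ if $1<\alpha<2$ and with limiting risk ratio $1/\sqrt2$ if $\alpha=2$. If only a moment of order below two is assumed, no procedure attains the local minimax order at every distribution.}

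\section{INTRODUCTION}

An agency that measures economic inequality has to decide how many households to interview. Each interview improves the estimate and each one costs money. The usual target is the Gini index
\[
G_F=\frac{\Delta}{2\mu},\qquad \Delta=E|X_1-X_2|,\quad \mu=E(X_1),
\]
where $X_1,X_2,\dots$ are independent nonnegative incomes with distribution $F$. Its usual estimator is
\[
G_n=\frac{\Dh_n}{2\Xb_n},\qquad \Dh_n=\binom n2^{-1}\sum_{i<j\le n}|X_i-X_j|.
\]
Minimum risk point estimation (MRPE) seeks a sample size that makes $A\,E(G_n-G_F)^2+cn$ small, where $c$ is the price of an observation and $A$ is a known weight.

De and Chattopadhyay (2015) proposed a purely sequential rule for this problem. Assuming $E(X^{16})<\infty$ and $E(X^{-24})<\infty$, they showed that its risk is asymptotically that of the best fixed sample size. Income data are far from these assumptions. Fitted Pareto indices of top incomes in the United States have been below two in recent decades (Atkinson, Piketty and Saez, 2011), which corresponds to infinite variance. Then the asymptotic variance that the rule is built to estimate does not exist, and the classical formula for the minimum risk is infinite. We ask what the minimum risk is in this case, and whether it can be attained without knowing the tail.

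\subsection{Literature Review and Our Contributions}

\subsubsection{Literature on estimation under infinite variance}

Fontanari, Taleb and Cirillo (2018) studied stable limits of the sample Gini index. Beare and Kaji (2026) obtained limits for the Lorenz curve and showed that no regular root-$n$ estimator of $G_F$ exists under infinite variance. For a mean and a fixed sample size, Dang, Lee, Song and Valiant (2023) described the best error at each distribution by a trimmed variance and a trimming bias. Our benchmark has the same two ingredients, and our lower bound uses a truncated linear tilt like theirs.

Sequential work under infinite variance has concerned fixed-width intervals. Mason (2004) treated the Chow--Robbins rule in the domain of attraction of the normal law. Blanchet, Glynn and Yang (2026) showed that in stable domains the normalized stopping time converges to a first passage time, and used this to calibrate coverage. Our weak convergence step is of the same kind. Weak limits do not determine risks, however. Under Pareto tails with $1<\alpha<2$, the mean squared error of $G_n$ is of larger order than the square of its typical error.

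\subsubsection{Literature on MRPE}

The subject began with Robbins (1959). Distribution-free risk efficiency is due to Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981) for the mean, and to Sen and Ghosh (1981) for U-statistics. Chow and Martinsek (1982) proved that the regret for the mean is $O(c)$ under higher moment conditions. Martinsek (1983) found its leading term, which can be negative, and Woodroofe (1985) studied local minimaxity of the regret. All of this work assumes at least a finite variance, and the ratio of the sequential risk to the best fixed-sample risk tends to one. We know of no earlier risk analysis of such rules under infinite variance.

\subsubsection{Contributions of this paper}

Let $F$ have finite mean and infinite variance. Theorem \ref{t:minimax} gives the order of the local minimax risk at $F$ over all stopping rules and estimators. Theorem \ref{t:main} shows that, under the tail condition (T) below, the rule of De and Chattopadhyay attains this order. It also shows that (T) is exactly the condition under which the truncated classical minimum risk is attainable in order. Theorem \ref{t:exact} gives exact constants in the domains of attraction of index $\alpha\in(1,2]$.

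Theorem \ref{t:fixed} shows that the best fixed sample size is then no longer the right standard. For a Pareto tail with $1<\alpha<2$, the rule has risk of order $c^{(2\alpha-2)/(3\alpha-2)}$. The estimator $G_n$, with $n$ chosen by someone who knows $F$, has the larger risk order $c^{(\alpha-1)/\alpha}$. So the regret is negative already at first order.

Section 2 describes the procedure and the benchmarks. Section 3 states the optimality results, and Section 4 makes the comparison with fixed samples. Section 5 treats Robbins' problem for the mean and the limits of adaptation. Section 6 concludes. All proofs are in the appendix.

\section{SEQUENTIAL METHOD OF ESTIMATION}

Replacing $c$ by $c/A$, we take $A=1$. Let $S_n^2$ be the sample variance, and put
\[
h_j=\frac1{n-1}\sum_{i=1}^n|X_i-X_j|,\qquad
\widehat\tau_n=\frac1n\sum_{j=1}^nX_jh_j,\qquad
s_{wn}^2=\frac4{n-1}\sum_{j=1}^n(h_j-\Dh_n)^2 .
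\]
These agree with the statistics of De and Chattopadhyay, whose pseudo-values $W_{jn}$ equal $2h_j$. Their variance estimator and stopping rule are
\begin{gather}
V_n^2=\frac{\Dh_n^2S_n^2}{4\Xb_n^4}-\frac{\Dh_n\widehat\tau_n}{\Xb_n^3}
+\frac{\Dh_n^2}{\Xb_n^2}+\frac{s_{wn}^2}{4\Xb_n^2},\label{e:V}\\
N_c=\min\{n\ge m:\ n\ge c^{-1/2}(V_n+n^{-\gamma})\}.\label{e:N}
\end{gather}
We allow any fixed $m\ge3$ and $\gamma>0$, and set $G_n=V_n=0$ if $\Xb_n=0$. Lemma \ref{l:alg} shows that $V_n^2\ge0$. Under an income distribution $P$, the risk of the rule is
\[
R_{N_c}(P)=E_P(G_{N_c}-G_P)^2+c\,E_P(N_c).
\]

\medskip\noindent\textbf{Standing assumption.} $F$ is a distribution on $[0,\infty)$ with finite mean and infinite variance. The problem is scale invariant, so we take its mean to be $1$.

\medskip
Write $\Fb=1-F$ and $\theta=1-G_F=E\min(X_1,X_2)>0$. Define
\[
U(a)=E\min(X,a)^2=\int_0^a2x\Fb(x)\,dx,\qquad B(a)=E(X-a)^+=\int_a^\infty\Fb(x)\,dx .
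\]
Thus $U(a)$ is the second moment, and $B(a)$ the loss in mean, when incomes are capped at $a$. We have $U(a)\le a$, $U(a)\to\infty$ and $U(a)/a\to0$.

In the classical theory the optimal sample size is $\xi/\sqrt c$, where $\xi^2$ is the asymptotic variance of $G_n$, and the minimum risk is $2c$ times that size. We replace $\xi^2$ by $\theta^2U(a)$ and tie the cap to the sample size by $a^2=nU(a)$. This leads to
\begin{equation}\label{e:nc}
a_c=\min\{a\ge1:\theta^2U(a)^3\le ca^4\},\qquad n_c=\frac{a_c^2}{U(a_c)} .
\end{equation}
For small $c$ we have $n_c=\theta\sqrt{U(a_c)/c}$. We call $2cn_c$ the \emph{truncated minimum risk}.

To compare with arbitrary procedures, let
\[
\cN_\delta=\{P\ll F:\ |dP/dF-1|\le\delta\},\qquad 0<\delta\le\tfrac12 ,
\]
and define the \emph{local minimax risk}
\[
\cR_{c,\delta}=\inf_{(\tau,\widehat G)}\ \sup_{P\in\cN_\delta}\{E_P(\widehat G-G_P)^2+c\,E_P(\tau)\}.
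\]
The infimum is over all stopping times $\tau$ and all estimators $\widehat G$ based on the stopped sample. They may be randomized and may depend on $F$. Write $\cN=\cN_{1/2}$ and $\cR_c=\cR_c(F)=\cR_{c,1/2}$.

The notation $x_c\asymp y_c$ means that $x_c/y_c$ stays between two positive constants as $c\downarrow0$. Constants may depend on $F$, $m$ and $\gamma$.

\section{THEORETICAL RESULTS}

The first result needs only the standing assumption.

\begin{theorem}\label{t:minimax}
As $c\downarrow0$,
\[
\cR_c\asymp\rho_c:=\inf_{a\ge1}\big\{\sqrt{cU(a)}+B(a)^2\big\}.
\]
\end{theorem}

The upper bound here uses a procedure tuned to $F$. The rule \eqref{e:N} has no such information, and its analysis rests on the condition
\begin{equation}\tag{T}
K_0:=\sup_{a\ge1}\frac{aB(a)}{U(a)}<\infty .
\end{equation}
Informally, (T) says that incomes too large to have appeared in the sample contribute to the mean at most a multiple of the sampling error. It does not require a tail index to exist. Conditions of this type go back to Feller's (1967) work on stochastic compactness; see Gin\'e and Mason (1998) for their use with self-normalized sums.

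\begin{theorem}\label{t:main}
The following are equivalent.
\begin{itemize}
\item[(i)] Condition (T) holds.
\item[(ii)] $\cR_c=O(cn_c)$.
\item[(iii)] $\sup_{P\in\cN}R_{N_c}(P)=O(cn_c)$.
\end{itemize}
If they hold, then uniformly in $P\in\cN$,
\[
E_P(N_c)\asymp n_c\qquad\text{and}\qquad R_{N_c}(P)\asymp cn_c\asymp\cR_c .
\]
\end{theorem}

For exact constants, suppose that $U$ is regularly varying with index $2-\alpha$, where $\alpha\in(1,2]$. This says that $F$ is in the domain of attraction of a stable law of index $\alpha$. For $\alpha<2$, let $Z$ be the mean-zero stable L\'evy process with no negative jumps whose L\'evy measure gives mass $(1-\alpha/2)x^{-\alpha}$ to $(x,\infty)$. For $\alpha=2$, let $Z$ be standard Brownian motion. With $[Z]$ the quadratic variation, put
\[
T=\inf\{t>0:[Z]_t\le t^3\},\qquad K_\alpha=E\Big(T+\frac{Z_T^2}{T^2}\Big).
\]
For $\alpha=2$ this gives $T=1$ and $K_2=2$.

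\begin{theorem}\label{t:exact}
Let $U$ be regularly varying with index $2-\alpha$, $\alpha\in(1,2]$. Then (T) holds and $0<K_\alpha<\infty$. Moreover:
\begin{itemize}
\item[(i)] Under $F$, $N_c/n_c\to T$ in distribution and $E(N_c)/n_c\to E(T)$.
\item[(ii)] $R_{N_c}(F)\sim K_\alpha\,cn_c$.
\item[(iii)] If $\alpha=2$, the constant is optimal. For every $\delta\in(0,\frac12]$,
\[
\liminf_{c\downarrow0}\frac{\cR_{c,\delta}}{2cn_c}\ge1,\qquad\text{while}\qquad
\lim_{\delta\downarrow0}\limsup_{c\downarrow0}\sup_{P\in\cN_\delta}\frac{R_{N_c}(P)}{2cn_c}=1 .
\]
\end{itemize}
\end{theorem}

The alternatives used for the lower bounds have $dP/dF$ constant in the far tail. The lower bounds therefore apply even if the tail index is known.

\section{PERFORMANCE AGAINST FIXED SAMPLE SIZES}

The traditional standard in MRPE is
\[
\Rf=\min_{n\ge2}\{E(G_n-G_F)^2+cn\}.
\]
It is finite because $0\le G_n\le1$.

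\begin{theorem}\label{t:fixed}
\begin{itemize}
\item[(i)] Under (T), $E(G_n-G_F)^2\sim\theta^2\,n\,E\{X^2/(n+X)^2\}$ as $n\to\infty$, and $R_{N_c}(F)=O(\Rf)$.
\item[(ii)] If $\Fb(x)\sim\lambda x^{-\alpha}$ with $\lambda>0$ and $1<\alpha<2$, then
\begin{align*}
R_{N_c}(F)&\sim K_\alpha\Big(\frac{2\lambda\theta^\alpha}{2-\alpha}\Big)^{2/(3\alpha-2)}c^{(2\alpha-2)/(3\alpha-2)},\\
\Rf&\sim\frac{\alpha}{\alpha-1}\big\{(\alpha-1)\lambda\theta^2\,\Gamma(2-\alpha)\Gamma(1+\alpha)\big\}^{1/\alpha}c^{(\alpha-1)/\alpha}.
\end{align*}
Hence $R_{N_c}(F)/\Rf\asymp c^{(\alpha-1)(2-\alpha)/\{\alpha(3\alpha-2)\}}\to0$.
\item[(iii)] If $\Fb(x)\sim\lambda x^{-2}$ with $\lambda>0$, then $R_{N_c}(F)\sim\theta\sqrt{2\lambda c\log(1/c)}$ and $R_{N_c}(F)/\Rf\to1/\sqrt2$.
\end{itemize}
\end{theorem}

\begin{table}[h]
\centering
\caption{Orders of risk for Pareto tails, from Theorem \ref{t:fixed}}
\medskip
\renewcommand{\arraystretch}{1.3}
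\begin{tabular}{|c|c|c|c|}
\hline
$\alpha$ & $R_{N_c}(F)$ & $\Rf$ & Ratio\\ \hline
$2$ & $\sqrt{c\log(1/c)}$ & $\sqrt{c\log(1/c)}$ & tends to $1/\sqrt2$\\
$3/2$ & $c^{2/5}$ & $c^{1/3}$ & order $c^{1/15}$\\
$5/4$ & $c^{2/7}$ & $c^{1/5}$ & order $c^{3/35}$\\ \hline
\end{tabular}
\end{table}

The gain has a simple informal explanation. For $\alpha<2$, the mean squared error of $G_n$ comes from rare samples in which one income is comparable to the sum of all the others. A fixed design must accept such a sample. The sequential rule sees a large $V_n$ and continues until that income has been diluted. The exponents in the last column of Table 1 are small, and we make no claim about the size of the gain at moderate $c$.

\section{EXTENSIONS AND DISCUSSIONS}

\subsection{Robbins' Problem for the Mean}

Under infinite variance, $\Xb_n$ has infinite risk at every fixed $n$. Consider the Robbins-type rule
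\[
N_c'=\min\{n\ge m:\ n\ge c^{-1/2}(S_n+\beta n^{-\gamma})\},\qquad\beta>0 .
\]
Since $\beta$ is arbitrary, there is again no loss in taking the mean of $F$ to be $1$. Let $n_c'$ be given by \eqref{e:nc} with $\theta$ replaced by $1$, and let $\mu_P$ be the mean of $P$.

\begin{theorem}\label{t:mean}
Under (T), uniformly in $P\in\cN$,
\[
E_P(\Xb_{N_c'}-\mu_P)^2+c\,E_P(N'_c)\asymp cn_c' .
\]
This is also the order of the minimax risk for the mean over $\cN$. Under the assumption of Theorem \ref{t:exact}, the risk at $F$ is asymptotic to $K_\alpha cn_c'$.
\end{theorem}

\subsection{The Limits of Adaptation}

When (T) fails, $\cR_c$ is still given by Theorem \ref{t:minimax}. One might hope for a better rule that attains it everywhere. No such rule exists.

\begin{theorem}\label{t:no}
Let $1<q<2$. No family of procedures indexed by $c$, and not depending on $F$, has risk $O(\cR_c(F))$ at every $F$ with $E(X^q)<\infty$ and $E(X^2)=\infty$. This holds even though the implied constant may depend on $F$.
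\end{theorem}

\section{CONCLUDING REMARKS}

Under infinite variance and condition (T), the plug-in sequential rule has the optimal order of risk among all procedures. For Pareto tails of index in $(1,2]$ it improves at first order on $G_n$ at every fixed sample size.

Two questions remain open. For $\alpha<2$ we have found the constant of the rule but not the local minimax constant. Also, (T) characterizes attainability of the order $cn_c$. We do not claim that it is necessary for the rule to attain the possibly larger order $\cR_c$ at a particular $F$.

\section{APPENDIX: AUXILIARY RESULTS AND PROOFS}

The quantities $U,B,\theta,a_c,n_c$ always refer to $F$. Unless stated otherwise, $P$ is an arbitrary member of $\cN$ and $E=E_P$. Expectations of a nonnegative function of one observation under $P$ and under $F$ then differ by a factor of at most $2$. The letters $C$ and $\kappa$ denote large and small positive constants, independent of $c$, $n$ and $P$. The cost $c$ is taken sufficiently small.

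Write $N=N_c$, $r=cn_c$ and $Q_n=\sum_{i\le n}X_i^2$. Since $a_c\to\infty$, equality holds in the definition of $a_c$. Therefore
\begin{equation}\label{e:r}
r=\theta\sqrt{cU(a_c)}=\frac{\theta^2U(a_c)^2}{a_c^2}=\frac{\theta^2a_c^2}{n_c^2},\qquad r\to0,\qquad\sqrt c=o(r).
\end{equation}

Let
\[
M_n=\binom n2^{-1}\sum_{i<j\le n}\min(X_i,X_j),\qquad \nu_P=E(M_n),\qquad\theta_P=\nu_P/\mu_P .
\]
Then $G_P=1-\theta_P$. When $\Xb_n>0$ we have $G_n=1-\theta_n$ with $\theta_n=M_n/\Xb_n\in[0,1]$, and
\begin{equation}\label{e:dec}
G_n-G_P=\frac{\theta_P(\Xb_n-\mu_P)-(M_n-\nu_P)}{\Xb_n}.
\end{equation}
The kernel of $M_n$ is square integrable, because $\min(X_1,X_2)^2\le X_1X_2$. So $\mathrm{Var}(M_n)\le2\mu_P^2/n$. Doob's inequality for the reverse martingale $M_n$ gives
\begin{equation}\label{e:doob}
E\sup_{n\ge x}(M_n-\nu_P)^2\le C/x,\qquad x\ge2 .
\end{equation}

\subsection{Proof of Theorem \ref{t:minimax}}

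Put $H(a)=U(a)+aB(a)=E_F\{X\min(X,a)\}$.

\begin{lemma}\label{l:vt}
Fix $\delta\in(0,\frac12]$. For all sufficiently large $a$ and all $c>0$,
\[
\cR_{c,\delta}\ge\inf_{x\ge0}\Big\{\frac{(1-\delta)^9\theta^2H(a)^2}{xU(a)+\pi^2a^2/\delta^2}+cx\Big\}.
\]
\end{lemma}

\begin{proof}
Let $g(x)=\min(x,a)-E_F\min(X,a)$. Then $|g|\le a$, $E_F|g|\le2$ and $E_Fg^2\le U(a)$. For $|t|\le\delta/a$, the law $dP_t=(1+tg)\,dF$ belongs to $\cN_\delta$. Write $\mu(t)$, $\nu(t)$ and $G(t)=1-\nu(t)/\mu(t)$ for its parameters. We have
\[
|\mu(t)-1|\le\delta,\qquad \nu(t)\ge(1-\delta)^2\theta,\qquad \mu'(t)\ge H(a)-1 .
\]
Bounding $\min(X_1,X_2)$ by $X_2$ gives
\[
|\nu'(t)|=2\big|E_F[\min(X_1,X_2)g(X_1)\{1+tg(X_2)\}]\big|\le6 .
\]
Since $H(a)\to\infty$, for large $a$ it follows that
\[
G'(t)\ge\theta\Big(\frac{1-\delta}{1+\delta}\Big)^2\{H(a)-1\}-12\ge(1-\delta)^4\theta H(a).
\]

We use the van Trees inequality (Gill and Levit, 1995). For a smooth family with Fisher information $I(t)$, and a smooth prior density $\varphi$ that vanishes at the ends of the parameter interval, it states that
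\[
\int E_t\{\widehat G-G(t)\}^2\varphi(t)\,dt\ge\frac{(\int G'\varphi)^2}{\int I\varphi+\int\varphi'^2/\varphi}.
\]
Take $\varphi(t)=(a/\delta)\cos^2\{\pi at/(2\delta)\}$, for which $\int\varphi'^2/\varphi=\pi^2a^2/\delta^2$.

Given a procedure, we may assume that $\widehat G\in[0,1]$ and that $x=\int E_t(\tau)\varphi(t)\,dt$ is finite. The sample stopped at $\tau\wedge l$ has likelihood $\prod_{i\le\tau\wedge l}\{1+tg(X_i)\}$. This is a polynomial in $t$, bounded away from $0$ and $\infty$. By Wald's second identity its information is at most $E_t(\tau)U(a)/(1-\delta)$. Apply the inequality to $\widehat G\,1\{\tau\le l\}$, let $l\to\infty$, and add the mean cost $cx$.
\end{proof}

\noindent\emph{Lower bound.} The function $H(a)\sqrt{U(a)}/a^2$ is positive and continuous on $[1,\infty)$, and it tends to $0$. So we can choose $a=a(c)\to\infty$ at which it equals $\sqrt c$. Use Lemma \ref{l:vt} with $\delta=\frac12$. If $xU(a)\le a^2$, the first term is at least $\kappa H(a)^2/a^2$. Otherwise $cx\ge ca^2/U(a)=H(a)^2/a^2$. Finally,
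\[
\frac{H(a)^2}{a^2}\ge B(a)^2,\qquad \frac{H(a)^2}{a^2}=\frac{\sqrt c\,H(a)}{\sqrt{U(a)}}\ge\sqrt{cU(a)} .
\]
Hence $\cR_c\ge\kappa\rho_c$.

\medskip\noindent\emph{Upper bound.} Fix $a\ge1$ and take $n=\lceil\sqrt{U(a)/c}\,\rceil$ observations. Let $\overline Y$ be the average of the $\min(X_i,a)$. Put $\widehat G=1-\min(1,M_n/\overline Y)$, with $\widehat G=0$ if $\overline Y=0$. Considering the cases $\overline Y<\frac14$ and $\overline Y\ge\frac14$ gives
\[
|\widehat G-G_P|\le4|M_n-\nu_P|+4|\overline Y-\mu_P| .
\]
The risk is therefore at most $C\{1/n+U(a)/n+B(a)^2\}+cn$. As $U(a)\ge U(1)>0$, this is at most $C\{\sqrt{cU(a)}+B(a)^2\}$. \qed

\subsection{Lemmas to Prove the Main Result}

\begin{lemma}\label{l:alg}
For $n\ge3$ and $\Xb_n>0$,
\[
V_n^2\ge\frac{G_n^2S_n^2}{n\Xb_n^2}\qquad\text{and}\qquad\Big|V_n-\frac{\theta_nS_n}{\Xb_n}\Big|\le4 .
\]
\end{lemma}

\begin{proof}
Let $s(\cdot)$ denote the sample standard deviation of an $n$-vector, which is a seminorm. The quantity $\widehat\tau_n-\Xb_n\Dh_n$ is $1-1/n$ times the sample covariance of $X=(X_j)$ and $h=(h_j)$. Completing the square in \eqref{e:V} gives
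\[
\Xb_n^2V_n^2=s^2\big(h-(1-\tfrac1n)G_nX\big)+\frac{2n-1}{n^2}G_n^2S_n^2 .
\]
This proves the first claim.

Let $\ell_j=(n-1)^{-1}\sum_{i\ne j}\min(X_i,X_j)$. Up to an additive term not depending on $j$, we have $h_j=\frac{n-2}{n-1}X_j-2\ell_j$. Hence the first term above equals $s^2(\theta_n'X-2\ell)$, where $\theta_n'=\theta_n+G_n/n-1/(n-1)$.

The largest $\ell_j$ is the mean of the sample with its maximum removed. So $0\le\ell_j\le\Xb_n$, and $2s(\ell)\le\sqrt{3/2}\,\Xb_n$. Also $S_n\le\sqrt n\,\Xb_n$ for nonnegative data. By the triangle inequality,
\[
|\Xb_nV_n-\theta_nS_n|\le2s(\ell)+\frac{S_n}{n-1}+\sqrt{\frac2n}\,S_n\le4\Xb_n. \qedhere
\]
\end{proof}

In the rest of this subsection we assume (T).

\begin{lemma}\label{l:grow}
There is $p\in(1,2)$ such that $U(b)/b^2\le C(b/a)^{-p}\,U(a)/a^2$ for $1\le a\le b$. In particular, $\Fb(b)\le Cb^{-p}$.
\end{lemma}

\begin{proof}
The function $J(a)=U(a)+2aB(a)$ has derivative $2B(a)$. By (T), $aJ'(a)/J(a)\le2K_0/(1+2K_0)$. Call this bound $2-p$. Then
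\[
U(b)\le J(b)\le(b/a)^{2-p}J(a)\le(1+2K_0)(b/a)^{2-p}U(a).
\]
The last claim follows from $\Fb(b)\le U(b)/b^2$.
\end{proof}

A sufficiently extreme income drives $\theta_n$ towards $0$. It can then reduce $V_n$ and make the rule stop with a large error. The next lemma isolates this possibility as case (II).

\begin{lemma}\label{l:good}
There are events $\cE_n$ with $P(\cE_n^c)\le Cn^{-3-2\gamma}$, and constants $C_1\ge1\ge\kappa_1>0$, with the following properties. On $\cE_n$ we have $\Xb_n\ge\theta/8$. If also $V_n\le\sqrt c\,n$, then at least one of the following holds:
\[
\text{(I)}\ \ n\ge c^{-1/2}\ \text{ and }\ Q_n\le C_1cn^3;\qquad\quad
\text{(II)}\ \ \max_{i\le n}X_i\ge\kappa_1\sqrt{n/c}.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $p(1-\eta)>1$, and put $t_n=n^{1-\eta}$. Let $L$ be a large constant and $k$ a large integer. For $n<4k$ let $\cE_n$ be empty. For $n\ge4k$ let $\cE_n$ be the event that
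\[
M_n\ge\theta/8,\qquad Q_n\ge Ln,\qquad\sum_{i\le n}X_i1\{X_i\le t_n\}\le4n,\qquad\#\{i\le n:X_i>t_n\}\le k .
\]
For a large fixed $b$ we have $E\min(X_1,X_2,b)\ge3\theta/16$. Since the variance is infinite, we can also arrange $E\min(X,b)^2\ge2L$. By the inequalities of Hoeffding (1963) for bounded U-statistics and bounded means, the first two conditions fail with probability at most $Ce^{-\kappa n}$.

Next, $E\exp(X1\{X\le t_n\}/t_n)\le\exp\{2(e-1)/t_n\}$ and $2(e-1)<4$. So the third condition fails with probability at most $\exp(-\kappa n^\eta)$. The fourth fails with probability at most $(Cnt_n^{-p})^{k+1}$, which is $O(n^{-3-2\gamma})$ for large $k$.

Now work on $\cE_n$, where $\Xb_n\ge M_n\ge\theta/8$.

Suppose first that $\Xb_n\le8$. Then $\theta_n\ge\theta/64$. For $L\ge128$ we have $S_n^2\ge Q_n/n-64\ge Q_n/(2n)$. Hence
\[
\frac{\theta_nS_n}{\Xb_n}\ge\frac{\theta}{512}\sqrt{\frac{Q_n}{2n}}\ge8
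\]
if $L$ is large. By Lemma \ref{l:alg}, $V_n\ge4$ and $V_n\ge\kappa\sqrt{Q_n/n}$. So $V_n\le\sqrt c\,n$ implies (I).

Suppose next that $\Xb_n>8$. The observations above $t_n$ then carry at least half of the total. So the maximum $X^*$ satisfies $X^*\ge n\Xb_n/(2k)$ and $X^*-\Xb_n\ge n\Xb_n/(4k)$. Keeping only the terms that involve $X^*$, we obtain $S_n\ge\sqrt n\,\Xb_n/(4k)$ and $G_n\ge1/(4k)$. The first part of Lemma \ref{l:alg} gives $V_n\ge1/(16k^2)$. The second part then gives
\[
CV_n\ge V_n+4\ge\frac{M_nS_n}{\Xb_n^2}\ge\frac{\theta\sqrt n}{32k\Xb_n}\ge\frac{\kappa n^{3/2}}{X^*}.
\]
So $V_n\le\sqrt c\,n$ implies (II).
\end{proof}

\begin{lemma}\label{l:tail}
$E(N)\le Cn_c$, and $P(N\ge tn_c)\le Ct^{-3p/2}$ for $t\ge1$.
\end{lemma}

\begin{proof}
Let $n\ge n_c$ and $b_n=a_c(n/n_c)^{3/2}=\sqrt{cn^3}/\theta$. On $\cE_n\cap\{N>n\}$, Lemma \ref{l:alg} gives
\[
\sqrt c\,n<V_n+1\le C\sqrt{Q_n/n}+5 .
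\]
Since $\sqrt c\,n_c\to\infty$, this forces $Q_n\ge\kappa b_n^2$ for some $\kappa\le1$. It follows that $\sum_{i\le N\wedge n}\min(X_i,b_n)^2\ge\kappa b_n^2$. Markov's inequality, Wald's identity and Lemma \ref{l:grow} yield
\begin{equation}\label{e:boot}
P(N>n)\le Cn^{-3}+C\,E(N\wedge n)\frac{U(b_n)}{b_n^2}
\le Cn^{-3}+C\,\frac{E(N\wedge n)}{n_c}\Big(\frac n{n_c}\Big)^{-3p/2}.
\end{equation}
For $t_0\ge1$ and an integer $l$, summing over $t_0n_c\le n<l$ gives
\[
E(N\wedge l)\le t_0n_c+C+Ct_0^{1-3p/2}E(N\wedge l).
\]
Choose $t_0$ so that the last coefficient is at most $\frac12$, and let $l\to\infty$. This proves $E(N)\le Cn_c$. Substituting this into \eqref{e:boot} proves the tail bound.
\end{proof}

Let $\Omega$ be the event that $\cE_N$ occurs and (I) holds at $n=N$.

\begin{lemma}\label{l:exc}
$P(\Omega^c)\le C(c+r^p)=o(r)$.
\end{lemma}

\begin{proof}
By \eqref{e:N}, $N\ge c^{-1/(2+2\gamma)}$. Summing $P(\cE_n^c)$ over this range shows that $\cE_N$ fails with probability at most $Cc$.

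If (II) holds at $N$, then $X_i\ge\kappa_1\sqrt{i/c}$ for some $i\le N$. Put $x=\sqrt{n_c/c}=\theta a_c/r$. The event $\{N\ge i\}$ is independent of $X_i$. Splitting the union bound at $i=n_c$, we bound the probability by
\[
E\min(n_c,cX^2/\kappa_1^2)+E(N)\,P(X\ge\kappa_1x)\le CcU(x)+Cn_c\frac{U(x)}{x^2}\le CcU(x).
\]
By Lemma \ref{l:grow} and \eqref{e:r}, $cU(x)\le Cr^{p-2}cU(a_c)\le Cr^p$.
\end{proof}

The next lemma shows that stopping controls the error of the sample mean. It uses an exponential supermartingale of the kind familiar for self-normalized sums (de la Pe\~na, Lai and Shao, 2009).

\begin{lemma}\label{l:err}
$E(|\Xb_N-\mu_P|^3;\Omega)\le Cr^{3/2}$. Moreover, $P(N<\eps n_c,\ \Omega)\le C\exp(-\kappa\eps^{-1/2})$ for $0<\eps<1$.
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ put
\[
k_j=2^jn_c,\qquad \Omega_j=\Omega\cap\{k_j\le N<2k_j\},\qquad d_j^2=8C_1ck_j^3 .
\]
We consider only those $j$ for which $\Omega_j$ is nonempty. For these, $2k_j>c^{-1/2}$ and so $d_j\ge1$. Fix $j$ and let
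\[
Y_i=\frac{\min(X_i,d_j)}{d_j},\qquad u=E(Y_1^2),\qquad\Lambda_j=k_ju,\qquad W=\sum_{i\le N}(Y_i-EY_i).
\]
On $\Omega_j$ we have $Q_N\le d_j^2$. So $X_i=d_jY_i$ for all $i\le N$, and $\sum_{i\le N}Y_i^2\le1$.

For $s=\pm\frac12$ and $y\in[0,1]$,
\[
e^{sy-y^2}=e^{sy-s^2y^2}e^{-3y^2/4}\le(1+sy)(1-y^2/2)\le1+sy-y^2/4 .
\]
Hence $\exp\{s\sum_{i\le n}(Y_i-EY_i)-\sum_{i\le n}Y_i^2+nu/4\}$ is a nonnegative supermartingale. Optional stopping with both signs of $s$ gives
\begin{equation}\label{e:exp}
E\big(e^{|W|/2+\Lambda_j/4};\Omega_j\big)\le2e .
\end{equation}

On $\Omega_j$ we have $\Xb_N-\mu_P=d_jW/N-E(X-d_j)^+$. By (T),
\[
E(X-d_j)^+\le2K_0U(d_j)/d_j\le4K_0d_ju .
\]
Therefore, on $\Omega_j$,
\[
|\Xb_N-\mu_P|\le C\frac{d_j}{k_j}(|W|+\Lambda_j)\le C2^{j/2}\sqrt r\,(|W|+\Lambda_j).
\]
By \eqref{e:exp}, each moment of $(|W|+\Lambda_j)1_{\Omega_j}$ is bounded uniformly in $j$. Choose $\zeta\in(1/p,1)$. H\"older's inequality gives
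\[
E(|\Xb_N-\mu_P|^3;\Omega_j)\le Cr^{3/2}\,2^{3j/2}P(\Omega_j)^\zeta .
\]
The sum over $j\le0$ is $O(r^{3/2})$. So is the sum over $j>0$, because $P(\Omega_j)\le C2^{-3pj/2}$ by Lemma \ref{l:tail}.

For the second claim, note that $d_j$ is a constant multiple of $2^{3j/2}a_c$. For $j$ below a fixed negative constant, Lemma \ref{l:grow} gives $\Lambda_j\ge\kappa2^{j(1-3p/2)}\ge\kappa2^{-j/2}$. By \eqref{e:exp}, $P(\Omega_j)\le2e^{1-\Lambda_j/4}$. Now sum over the $j$ with $2^j<\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\emph{(i) implies (iii).} On $\Omega$ we have $\Xb_N\ge\theta/8$ and $N\ge c^{-1/2}$. By \eqref{e:doob} and \eqref{e:r},
\[
E\{(M_N-\nu_P)^2;\Omega\}\le C\sqrt c=o(r).
\]
Off $\Omega$ the squared error is at most $1$. Combine \eqref{e:dec} with Lemmas \ref{l:exc} and \ref{l:err}, using the Cauchy--Schwarz inequality for the cross term. We obtain, uniformly on $\cN$,
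\begin{equation}\label{e:risk}
R_{N}(P)=cE(N)+E\Big\{\frac{\theta_P^2(\Xb_N-\mu_P)^2}{\Xb_N^2};\Omega\Big\}+o(r).
\end{equation}
By Lemmas \ref{l:tail} and \ref{l:err}, this is $O(r)$.

\medskip\noindent\emph{(iii) implies (ii)} by the definition of $\cR_c$.

\medskip\noindent\emph{(ii) implies (i).} By Theorem \ref{t:minimax}, $\rho_c\le Cr$ for all small $c$. Given a large $a$, take $c=\theta^2U(a)^3/a^4$. Then $a_c\le a$, so
\[
r\le\theta\sqrt{cU(a)}=\theta^2U(a)^2/a^2 .
\]
A near minimizer $a'$ in the definition of $\rho_c$ therefore satisfies $U(a')\le CU(a)$ and $B(a')\le CU(a)/a$. Whether $a'\le a$ or $a'>a$, the integral formulas for $U$ and $B$ give $B(a)\le B(a')+U(a')/(2a)$. Thus $B(a)\le CU(a)/a$ for all large $a$. By continuity, (T) follows.

\medskip\noindent\emph{The two-sided bounds.} Lemmas \ref{l:exc} and \ref{l:err} give $P(N\ge\eps n_c)\ge\frac12$ for a small fixed $\eps$. Hence $E(N)\ge\kappa n_c$ and $R_N(P)\ge\kappa r$.

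It remains to show that $\rho_c\ge\kappa r$. If $U(a)\ge U(a_c)/2$, then $\sqrt{cU(a)}\ge r/\sqrt2$. Otherwise $a<a_c$, and
\[
B(a)\ge\frac{U(a_c)-U(a)}{2a_c}\ge\frac{U(a_c)}{4a_c}\ge\frac{\sqrt r}4 .
\]
Theorem \ref{t:minimax} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:exact}}

The monotone density theorem gives $a^2\Fb(a)/U(a)\to1-\alpha/2$. Karamata's theorem then gives $aB(a)/U(a)\to(1-\alpha/2)/(\alpha-1)$. So (T) holds, and $n_c\Fb(a_cx)\to(1-\alpha/2)x^{-\alpha}$ for $x>0$.

If $\alpha<2$ we take $P=F$. If $\alpha=2$ we allow any $P=P_c\in\cN_{\delta_c}$ with $\delta_c\to0$.

\medskip\noindent\emph{Step 1: the limit process.} Put
\[
Z^c(t)=a_c^{-1}\sum_{i\le n_ct}(X_i-\mu_P),\qquad Q^c(t)=a_c^{-2}Q_{\lfloor n_ct\rfloor}.
\]
We claim that $(Z^c,Q^c)$ converges weakly to $(Z,[Z])$ in the Skorokhod $J_1$ topology. For $\alpha<2$ this is the standard joint invariance principle for sums and sums of squares with regularly varying tails (Logan et al., 1973; Resnick, 2007, Chapter 7).

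For $\alpha=2$, choose $\eps_c\to0$ so slowly that
\[
U(\eps_ca_c)\sim U(a_c),\qquad n_c\Fb(\eps_ca_c)\to0,\qquad n_cB(\eps_ca_c)/a_c\to0 .
\]
We may then replace $X_i/a_c$ by $\min(X_i/a_c,\eps_c)$. These variables are bounded by $\eps_c$, and their second moment and variance are asymptotic to $1/n_c$. The Lindeberg form of Donsker's theorem applies to $Z^c$. Chebyshev's inequality and monotonicity give $Q^c(t)\to t$ in probability, locally uniformly.

\medskip\noindent\emph{Step 2: the stopping criterion.} Fix $\eps>0$ and consider $\eps n_c\le n\le n_c/\eps$. By Step 1, \eqref{e:r} and \eqref{e:doob}, we have $\Xb_n\to1$ and $\theta_n\to\theta$ in probability, uniformly in this range. Also $n_c/a_c^2\to0$. Lemma \ref{l:alg} therefore gives, uniformly,
\[
\frac{n(V_n+n^{-\gamma})^2}{\theta^2a_c^2}=Q^c(n/n_c)+o_P(1).
\]
The inequality in \eqref{e:N} says exactly that the left side is at most $(n/n_c)^3$.

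\medskip\noindent\emph{Step 3: the first passage.} We need the following almost sure properties:
\begin{itemize}
\item[(a)] $0<T<\infty$;
\item[(b)] $[Z]_t-t^3$ has a positive infimum on each compact subinterval of $(0,T)$;
\item[(c)] $Z$ is continuous at $T$, and $[Z]_t<t^3$ on intervals arbitrarily close to the right of $T$.
\end{itemize}
They are clear for $\alpha=2$. For $\alpha<2$, $[Z]$ is a stable subordinator with $Ee^{-s[Z]_t}=\exp(-\kappa ts^{\alpha/2})$. Hence
\[
P([Z]_{2^{-j-1}}\le2^{-3j})\le\exp(1-\kappa2^{(3\alpha/2-1)j}).
\]
The Borel--Cantelli lemma gives $T>0$. By scaling, $[Z]_t/t^3\to0$ in probability as $t\to\infty$, so $T<\infty$.

Property (b) can fail only if $[Z]$ jumps at a time $t$ with $[Z]_{t-}=t^3$. By the compensation formula this has probability zero, since the law of $[Z]_t$ has no atoms.

For (c), note that $[Z]_T\le T^3\le[Z]_{T-}$. So there is no jump at $T$, and $[Z]_T=T^3$. By the strong Markov property and scaling, $([Z]_{T+h}-[Z]_T)/h\to0$ in probability as $h\downarrow0$. The convergence is almost sure along a sequence, whereas $(T+h)^3-T^3\ge3T^2h$. Right continuity gives (c).

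Now use a Skorokhod representation of the convergence in Steps 1 and 2. Let $N^\eps$ be the first $n\ge\eps n_c$ that satisfies the inequality in \eqref{e:N}. On $\{\eps<T<1/\eps\}$, properties (b) and (c) give $N^\eps/n_c\to T$ and $Z^c(N^\eps/n_c)\to Z_T$. By Lemmas \ref{l:exc} and \ref{l:err}, $\limsup_{c}P(N\ne N^\eps)\to0$ as $\eps\downarrow0$. Therefore
\[
\big(N/n_c,\ Z^c(N/n_c)\big)\longrightarrow(T,Z_T)\quad\text{in distribution.}
\]

\medskip\noindent\emph{Step 4: expectations.} By \eqref{e:r},
\[
\frac{\theta^2(\Xb_N-\mu_P)^2}{r}=\frac{Z^c(N/n_c)^2}{(N/n_c)^2}.
\]
In particular $\Xb_N\to1$ in probability. Lemmas \ref{l:tail} and \ref{l:err} show that both integrands in \eqref{e:risk}, divided by $r$, are uniformly integrable. This proves (i), (ii) and $0<K_\alpha<\infty$. For $\alpha=2$ the sequence $P_c$ was arbitrary, so the second statement in (iii) also follows.

\medskip\noindent\emph{Step 5: the sharp lower bound.} In Lemma \ref{l:vt} use $H\ge U$, shift $x$ by $\pi^2a^2/\{\delta^2U(a)\}$, and apply the arithmetic--geometric mean inequality. This gives
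\[
\cR_{c,\delta}\ge2(1-\delta)^{9/2}\theta\sqrt{cU(a)}-\frac{\pi^2ca^2}{\delta^2U(a)} .
\]
Take $a=\eps a_c$. For $\alpha=2$ the function $U$ is slowly varying, so the right side equals
\[
r\{2(1-\delta)^{9/2}-\pi^2\eps^2/\delta^2+o(1)\}.
\]
Let $\eps\downarrow0$. Since $\cR_{c,\delta}$ is nondecreasing in $\delta$, we may then let $\delta\downarrow0$ in the bound. \qed

\subsection{Proof of Theorem \ref{t:fixed}}

Here $P=F$. Put $v_n=nE\{X^2/(n+X)^2\}$. Then $U(n)/(4n)\le v_n\le U(n)/n$, so $v_n\to0$ and $nv_n\to\infty$.

\medskip\noindent\emph{(i)} Let $f(x)=(x-1)^2/\max(x,\theta/8)^2$. This function is bounded and uniformly continuous on $[0,\infty)$. By \eqref{e:dec}, \eqref{e:doob} and Lemma \ref{l:good},
\[
\{E(G_n-G_F)^2\}^{1/2}=\theta\{Ef(\Xb_n)\}^{1/2}+O(n^{-1/2}).
\]
So it suffices to show that $Ef(\Xb_n)\sim v_n$. Fix $\eps\in(0,1)$ and call an observation large if it exceeds $\eps n$. Since $n\Fb(\eps n)=O(v_n)$, samples with two or more large observations contribute $O(v_n^2)$.

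Given exactly one large observation, the sum of the others divided by $n$ tends to $1$ in probability, independently of the large value. Since $f(1+x)=x^2/(1+x)^2$ for $x\ge0$, these samples contribute
\[
nE\{X^2/(n+X)^2;X>\eps n\}+o(v_n).
\]

Finally, condition on there being no large observation, an event whose probability tends to $1$. Put $D=\Xb_n-1$ and $w_n=n^{-1}\int_{[0,\eps n]}x^2\,dF\le4v_n$. By (T), the conditional mean of $D$ is $O(v_n)$. Its conditional second moment is $w_n+o(v_n)$, and its conditional fourth moment is at most $C\eps^2v_n+o(v_n)$. Here $C$ does not depend on $\eps$.

Since $|f(1+D)-D^2|\le C|D|^3$, the Cauchy--Schwarz inequality shows that these samples contribute $w_n$, with an error of at most $C\eps v_n+o(v_n)$. In turn, $w_n$ differs from $nE\{X^2/(n+X)^2;X\le\eps n\}$ by at most $C\eps v_n$. Letting $\eps\downarrow0$ proves $Ef(\Xb_n)\sim v_n$.

It follows that $\Rf\to0$. Each fixed $n$ has positive mean squared error, because $G_F>0$ while $G_n$ is arbitrarily close to $0$ with positive probability. So the minimizing $n$ tends to infinity. At that $n$, using $B(n)^2\le B(n)\le K_0U(n)/n$, we get
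\[
\Rf\ge\kappa\{U(n)/n+cn\}\ge\kappa'\{\sqrt{cU(n)}+B(n)^2\}\ge\kappa'\rho_c
\]
for some $\kappa'>0$. Theorems \ref{t:minimax} and \ref{t:main} now give $R_N(F)=O(\Rf)$.

\medskip\noindent\emph{(ii)} We have $U(a)\sim2\lambda a^{2-\alpha}/(2-\alpha)$. Solving \eqref{e:nc} gives
\[
r\sim\Big(\frac{2\lambda\theta^\alpha c^{\alpha-1}}{2-\alpha}\Big)^{2/(3\alpha-2)},
\]
and Theorem \ref{t:exact} gives the first formula. By dominated convergence,
\[
v_n=n\int_0^\infty\frac{2x}{(1+x)^3}\Fb(nx)\,dx\sim\lambda\Gamma(2-\alpha)\Gamma(1+\alpha)\,n^{1-\alpha}.
\]
Minimizing $\theta^2v_n+cn$ gives the second formula.

\medskip\noindent\emph{(iii)} Now $U(a)\sim2\lambda\log a$ and $\log a_c\sim\frac14\log(1/c)$. Hence $R_N(F)\sim2r\sim\theta\sqrt{2\lambda c\log(1/c)}$. The integral above gives $v_n\sim2\lambda(\log n)/n$. The minimizing $n$ satisfies $\log n\sim\frac12\log(1/c)$, so $\Rf\sim2\theta\sqrt{\lambda c\log(1/c)}$. \qed

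\subsection{Proof of Theorem \ref{t:mean}}

Replace $\theta$ by $1$ in \eqref{e:nc} and \eqref{e:r}, and let $N=N_c'$. Let $\widetilde X_n$ be the lower sample median. A mean and a median differ by at most a standard deviation, so $\Xb_n\le\widetilde X_n+S_n$. A union bound gives $P(\widetilde X_n>x)\le(8/x)^{n/2}$ for $x\ge8$.

Redefine $\cE_n=\{\widetilde X_n\le16,\ Q_n\ge1024\,n\}$. As in Lemma \ref{l:good}, $P(\cE_n^c)\le Ce^{-\kappa n}$. On $\cE_n$ we have $Q_n/n\le3S_n^2+512$, and so $S_n^2\ge Q_n/(6n)\ge1$. Thus stopping on $\cE_n$ always implies (I), and we take $\Omega=\cE_N$. The proof of Lemma \ref{l:tail} applies because $S_n^2\le Q_n/(n-1)$. The proof of Lemma \ref{l:err} is unchanged.

The loss is now unbounded, so $\Omega^c$ needs a separate estimate. On $\{N=n\}$ we have $\Xb_n\le\widetilde X_n+\sqrt c\,n$. Also $E\widetilde X_n^4$ is bounded for $n\ge10$. By the Cauchy--Schwarz inequality,
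\[
E\{(\Xb_N-\mu_P)^2;\Omega^c\}\le\sum_{n\ge(\beta/\sqrt c)^{1/(1+\gamma)}}Cn^2e^{-\kappa n}=O(c).
\]
So the risk equals $cE(N)+E\{(\Xb_N-\mu_P)^2;\Omega\}+o(r)$. As in the proof of Theorem \ref{t:main}, it is of order $r$. Steps 1--4 in the proof of Theorem \ref{t:exact}, with $S_n$ in place of $V_n$, give the constant $K_\alpha$.

For the minimax lower bound, apply the proof of Lemma \ref{l:vt} to $\mu(t)$, using $\mu'(t)\ge H(a)-1$ and estimators with values in $[0,2]$. As before, this gives a lower bound $\kappa\rho_c$, which is at least a constant multiple of $r$. \qed

\subsection{Proof of Theorem \ref{t:no}}

Suppose that such a family exists. Choose $s$ with $(q-1)/(2q)<s<\frac14$. Then choose $b\in(\frac12,1)$ so close to $\frac12$ that
\[
sq>b(q-1)\qquad\text{and}\qquad s<(1-b)/2 .
\]
Let $F_1$ be a Pareto law with index $2$ and mean $1$. Given $F_k$, we choose a small $c_k$ and put
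\[
\eps_k=c_k^b,\qquad d_k=c_k^s,\qquad x_k=d_k/\eps_k .
\]
Let $F_{k+1}$ give weight $1-\eps_k$ to $F_k$ and weight $\eps_k$ to the point $x_k$. We require $c_k$ to be so small that $\eps_kx_k^q\le4^{-k}$, and that $d_k\le2^{-k}c_j$ for all $j<k$. The limit $F$ of the $F_k$ then has a finite $q$th moment, infinite variance, and mean in $[\frac12,2]$.

In what follows $c=c_k$. Limits are taken as $c_k\downarrow0$ with $F_k$ fixed. They are uniform over the later choices, since $\sum_{j>k}\eps_j\le\sum_{j>k}d_j\le c$.

By Theorem \ref{t:minimax} and the hypothesis, the risk at $F_k$ is $O(\sqrt{c\log(1/c)})$. So under $F_k$ we have $\eps_kE(\tau)\to0$ and $\widehat G-G_{F_k}=o_P(d_k)$.

A sample from $F$ can be obtained from a sample from $F_k$ by independently replacing each observation with probability at most $2\eps_k$. The two runs of the procedure then agree with probability at least $1-2\eps_kE_{F_k}(\tau)$, which tends to $1$.

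In passing from $F_k$ to $F$, the mean increases by $d_k\{1+o(1)\}$, while $E\min(X_1,X_2)$ changes by $O(\eps_k)$. Hence $G_F-G_{F_k}\ge\kappa d_k$, and the risk at $F$ is at least a constant multiple of $d_k^2$.

On the other hand, $x_k\le1/c$, and capping incomes at $1/c$ gives
\[
E_F\min(X,1/c)^2=O(d_k^2/\eps_k),\qquad E_F(X-1/c)^+=O(c).
\]
Thus $\rho_c(F)=O(d_kc^{(1-b)/2})=o(d_k^2)$.

We can therefore choose each $c_k$ so small that the risk at $F$ exceeds $k\rho_{c_k}(F)$. By Theorem \ref{t:minimax}, this contradicts the hypothesis at $F$. \qed

\section{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atkinson, A. B., Piketty, T. and Saez, E. (2011), ``Top incomes in the long run of history,'' Journal of Economic Literature, 49, 3--71.

Beare, B. K. and Kaji, T. (2026), ``The integrated quantile process under heavy tails,'' arXiv:2612.17959.

Blanchet, J., Glynn, P. and Yang, W. (2026), ``Extending subsampling to sequential stopping,'' arXiv:2609.00717.

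Chow, Y. S. and Martinsek, A. T. (1982), ``Bounded regret of a sequential procedure for estimation of the mean,'' Annals of Statistics, 10, 909--914.

Chow, Y. S. and Yu, K. F. (1981), ``The performance of a sequential procedure for the estimation of the mean,'' Annals of Statistics, 9, 184--189.

Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023), ``Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments,'' arXiv:2311.12784.

De, S. K. and Chattopadhyay, B. (2015), ``Minimum risk point estimation of Gini index,'' arXiv:1503.08148.

de la Pe\~na, V. H., Lai, T. L. and Shao, Q.-M. (2009), Self-Normalized Processes, Springer.

Feller, W. (1967), ``On regular variation and local limit theorems,'' Proceedings of the Fifth Berkeley Symposium, vol. II, part 1, 373--388.

Fontanari, A., Taleb, N. N. and Cirillo, P. (2018), ``Gini estimation under infinite variance,'' Physica A, 502, 256--269.

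Ghosh, M. and Mukhopadhyay, N. (1979), ``Sequential point estimation of the mean when the distribution is unspecified,'' Communications in Statistics--Theory and Methods, 8, 637--652.

Gill, R. D. and Levit, B. Y. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' Bernoulli, 1, 59--79.

Gin\'e, E. and Mason, D. M. (1998), ``On the LIL for self-normalized sums of IID random variables,'' Journal of Theoretical Probability, 11, 351--370.

Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' Journal of the American Statistical Association, 58, 13--30.

Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973), ``Limit distributions of self-normalized sums,'' Annals of Probability, 1, 788--809.

Martinsek, A. T. (1983), ``Second order approximation to the risk of a sequential procedure,'' Annals of Statistics, 11, 827--836.

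Mason, D. M. (2004), article on the Chow--Robbins procedure in the domain of attraction of the normal law, Sequential Analysis, doi:10.1081/SQA-120034108.

Resnick, S. I. (2007), Heavy-Tail Phenomena, Springer.

Robbins, H. (1959), ``Sequential estimation of the mean of a normal population,'' in Probability and Statistics (Harald Cram\'er Volume), Almqvist and Wiksell, 235--245.

Sen, P. K. and Ghosh, M. (1981), ``Sequential point estimation of estimable parameters based on U-statistics,'' Sankhy\=a A, 43, 331--344.

Woodroofe, M. (1985), ``Asymptotic local minimaxity in sequential point estimation,'' Annals of Statistics, 13, 676--688.
\par}

\end{document}
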